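\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assum}{Assumption}
\newtcolorbox{bluebox}{colback=blue!3!white,colframe=blue!60!black}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\piref}{\pi_{\rm ref}}
\newcommand{\pibase}{\pi_{\rm base}}
\newcommand{\GD}{G_{\mathcal{D}}}
\newcommand{\Gon}{G_{\rm on}}
\allowdisplaybreaks

\title{A Short Proof of the Generalization Rates of Offline and Online DPO-COV}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DPO-COV is a variant of direct preference optimization (DPO) that Chen, Li, Yu and Huang designed to handle corrupted labels, reward overoptimization and verbosity together. Their main theorem bounds its offline generalization error, and a companion theorem does the same online. The proofs track an estimated noise and a true noise separately, and use a minimax theorem offline and stopping times online. In this work, we give short, self-contained proofs without these devices. Under the hypotheses of the theorems, the estimated noise is identically zero, and the true noise is a change of measure of cost at most $e^{\|\xi^*\|_1}$. The offline theorem then follows from one likelihood inequality and one derivative. The online theorem follows from the same inequality, Hoeffding's inequality and a telescoping sum. We keep the original algorithms and hyperparameters, and obtain smaller constants.
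\end{abstract}

\section{Introduction}
Direct preference optimization (DPO) \citep{rafailov} trains a language model on pairwise comparisons of responses. \citet{chen} add three ingredients to it: a per-sample noise estimate against corruption \citep{bukharin}, a pessimistic or optimistic regularizer against overoptimization \citep{liu,cen,xpo}, and a length penalty against verbosity \citep{park}. They prove generalization error rates for the resulting algorithm, DPO-COV, in the offline setting (their Theorem 1) and the online setting (their Theorem 2). Most of the effort in their proofs goes into the following three points.

\textbf{Corruption.} The estimated noise is bounded and absorbed into its own penalty. A concentration inequality then gives a Hellinger distance to the corrupted label distribution. This is converted to a difference of probabilities, freed from the true noise by a further lemma, and converted to a difference of rewards. The argument is carried out once offline and once online.

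\textbf{Pessimism.} Following \citet{liu}, the offline policy is identified with a solution of a min-max problem over rewards, noises and policies. The minimax theorem of \citet{fan} then exchanges the order of optimization.

\textbf{Exploration.} Following \citet{coverage,xpo}, the online analysis gives each prompt-response pair a stopping time, and treats the rounds before and after it separately.

\textbf{Our Motivation.} We know of no other proof of these two theorems. Yet in both bounds the total corruption $\|\xi^*\|_1$ simply sits beside $\log(1/\delta)$, as if corruption did nothing but inflate the failure probability $\delta$. This suggests a question.
\begin{bluebox}
\textit{\textbf{Q:} Do the DPO-COV rates have a short, direct proof in which corrupted data are no harder to analyze than clean data?}
\end{bluebox}

\subsection{Our Contributions}
We give such a proof. It rests on two observations. First, for every penalty $\lambda$ that the theorems allow, the estimated noise is zero on the whole policy class (Proposition \ref{prop:reduce}), so it needs no analysis. Second, shifting a logit by $\xi$ multiplies the probability of each label by at most $e^{|\xi|}$, so the true noise can be removed in one step, before any concentration argument. The expectation that remains has a closed form. This gives a single likelihood inequality for both settings (Lemma \ref{lem:lik}).

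Offline, differentiating the objective in the direction of the true reward shows that the generalization error is at most the optimal value of the suitably normalized objective. Lemma \ref{lem:lik} and the coverage assumption bound that value, which proves the main theorem (Theorem \ref{thm:off}). Online, a pointwise telescoping inequality (Lemma \ref{lem:pot}) replaces the stopping times (Theorem \ref{thm:on}). We use no result of \citet{chen}. The only probabilistic inequalities that we quote are Markov's and, for the online theorem, Hoeffding's.

\section{Preliminaries}
The model and the algorithms below are those of \citet{chen}.

\textbf{Policies and rewards.} Prompts $x\sim\rho$ and responses $a$ range over discrete sets, and $|a|$ is the length of $a$. Fix a reference policy $\piref(a|x)>0$ and constants $\beta>0$, $\omega\ge0$. With $r^*$ the true reward, the value of a policy $\pi$ is
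\[
J_{\beta,\omega}(\pi)=\E_{x\sim\rho,\,a\sim\pi(\cdot|x)}\Big[r^*(x,a)-\omega|a|-\beta\log\frac{\pi(a|x)}{\piref(a|x)}\Big].
\]
Its generalization error is ${\rm Gap}(\pi)=\max_{\pi'}J_{\beta,\omega}(\pi')-J_{\beta,\omega}(\pi)$, where $\pi'$ ranges over all policies. Rewards and policies are linked by
\begin{equation}\label{eq:pir}
\pi_r(a|x)=\frac{\piref(a|x)}{Z_r(x)}\exp\Big[\frac{r(x,a)-\omega|a|}{\beta}\Big],\qquad
r^\pi(x,a)=\omega|a|+\beta\log\frac{\pi(a|x)}{\piref(a|x)},
\end{equation}
where $Z_r(x)$ normalizes $\pi_r(\cdot|x)$. Write $\pi^*=\pi_{r^*}$ and, for a reward class $\cR$, $\Pi_\cR=\{\pi_r:r\in\cR\}$.

\begin{assum}[Realizable and bounded reward]\label{as:R}
$r^*\in\cR$, and all $r\in\cR$ take values in $[0,R]$.
\end{assum}

We write $K=3+e^R$. Then $K\ge4$ and $R^2\le K$, and hence $2R\le K$. Let $\cN_\epsilon$ be a finite $\epsilon$-cover of $\cR$ in the sup norm. By clipping, we may take its members to have values in $[0,R]$.

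\textbf{Corrupted preferences.} For a comparison $z=(x,a,a')$, put $\Delta r(z)=r(x,a)-r(x,a')$, and let $\sigma(u)=1/(1+e^{-u})$. Sample $i$ consists of a comparison $z_i=(x_i,a_i,a_i')$ and a label $y_i\in\{-1,1\}$, which equals $1$ if $a_i$ is preferred. For a fixed noise vector $\xi^*$, the labels follow
\begin{equation}\label{eq:label}
\mathbb{P}(y_i=y\mid z_i,\text{ earlier samples})=\sigma\big(y[\Delta r^*(z_i)+\xi_i^*]\big).
\end{equation}

\textbf{The DPO-COV loss.} The estimated noise and the loss on $n$ samples are
\begin{align}
\xi_i^\pi&=y_i\big[\log(1/\lambda-1)-y_i\Delta r^\pi(z_i)\big]_+\ \text{ if }\lambda<1,\qquad \xi_i^\pi=0\ \text{ if }\lambda=1,\label{eq:xi}\\
\mathcal{L}_{n,\lambda}(\pi)&=\frac1n\sum_{i=1}^n\Big\{\lambda|\xi_i^\pi|-\log\sigma\big(y_i[\Delta r^\pi(z_i)+\xi_i^\pi]\big)\Big\}.\nonumber
\end{align}
As is implicit in the original statements, $J_{\beta,\omega}$ and the training objectives are taken to be finite on $\Pi_\cR$, and the training minima to be attained.

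\textbf{Notation.} We write $\E_\pi h=\E_{x\sim\rho,a\sim\pi(\cdot|x)}h(x,a)$ and $\E_\mu f=\E_{z\sim\mu}f(z)$. These are averages over a fresh draw, even when $h$ or $f$ depends on the data. For any $r$ with values in $[0,R]$, define
\begin{gather}
g_r=\beta\log\frac{\pi_r}{\pi^*}=r-r^*-\beta\log\frac{Z_r}{Z_{r^*}},\qquad
f_r=\Delta g_r=\Delta r-\Delta r^*\in[-2R,2R],\label{eq:g}\\
\ell_n(r)=\sum_{i=1}^n\log\frac{\sigma(y_i\Delta r(z_i))}{\sigma(y_i\Delta r^*(z_i))}.\nonumber
\end{gather}
Thus $\ell_n$ is the log-likelihood ratio of the model without noise. It is concave in $r$, and $\ell_n(r^*)=0$.

\section{The Offline DPO-COV Algorithm}
\subsection{The Offline Objective without Noise Estimation}
\begin{assum}[Offline data]\label{as:data}
The comparisons $z_1,\ldots,z_N$ are i.i.d., with $x_i\sim\rho$ and $a_i,a_i'$ drawn from a behavior policy $\pi_b(\cdot|x_i)$. Their common law is denoted by $\mu$. The labels follow Eq.~\eqref{eq:label}, independently across samples.
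\end{assum}
Given a baseline policy $\pibase$ and $\eta>0$, the offline policy is any
\begin{equation}\label{eq:off}
\textbf{(Offline DPO-COV):}\qquad
\widetilde\pi\in\mathop{\arg\min}_{\pi\in\Pi_\cR}\big\{\mathcal{L}_{N,\lambda}(\pi)-\beta\eta\,\E_{\pibase}\log\pi\big\}.
\end{equation}
The next proposition expresses the loss through $\ell_n$ and the error through $g_r$. It holds for every data set, offline or online. After it, $\lambda$ and $\omega$ play no further role.

\begin{proposition}\label{prop:reduce}
Let Assumption \ref{as:R} hold and let $\lambda\in[\sigma(R),1]$. For every $r\in\cR$, all $\xi_i^{\pi_r}$ are zero, and
\[
\mathcal{L}_{n,\lambda}(\pi_r)=\mathcal{L}_{n,\lambda}(\pi^*)-\frac{\ell_n(r)}{n},\qquad {\rm Gap}(\pi_r)=\E_{\pi_r}g_r.
\]
\end{proposition}

\subsection{Generalization Analysis of Offline DPO-COV}
\begin{assum}[Offline coverage]\label{as:cov}
There is $\GD\in(0,\infty)$ such that, for all $r\in\cR$,
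\[
\E_{\pibase}(r-r^*)-\E_{\pi^*}(r-r^*)\le\GD E_r,\qquad\text{where }E_r=(\E_\mu f_r^2)^{1/2}.
\]
\end{assum}
This is Assumption 3 of \citet{chen}. They list the preferred response first when defining $E_r$, which does not change $f_r^2$.

\begin{thm}\label{thm:off}
Let Assumptions \ref{as:R}--\ref{as:cov} hold and let $\cR$ be convex. Let $\delta\in(0,1)$ satisfy $|\cN_{1/N}|/\delta\ge3/2$, and set
\[
S=\|\xi^*\|_1+5\log\frac{|\cN_{1/N}|}{\delta},\qquad \lambda\in[\sigma(R),1],\qquad \eta=\frac{2}{3+e^R}\sqrt{\frac SN}.
\]
Then, with probability at least $1-\delta$, every solution $\widetilde\pi$ of \eqref{eq:off} satisfies
\begin{equation}\label{eq:offrate}
{\rm Gap}(\widetilde\pi)\le(2\GD^2+3+e^R)\sqrt{\frac SN}\le(\GD^2+1)(3+e^R)\sqrt{\frac SN}.
\end{equation}
\end{thm}

\textbf{Comparison with Existing Works.} The last expression in \eqref{eq:offrate} is the bound in Theorem 1 of \citet{chen}, with the same $\lambda$ and $\eta$. The condition $|\cN_{1/N}|/\delta\ge3/2$ excludes only a one-point cover combined with $\delta>2/3$. It is absent from their statement, but their proof uses the stronger condition $\log(|\cN_{1/N}|/\delta)\ge1$. Appendix \ref{app:corner} shows that the statement is false without some condition of this kind. Our proof also gives the bound \eqref{eq:alleta} for every $\eta>0$. The choice $\eta=\sqrt{2S/(KN)}$ there yields $(\GD^2+1)\sqrt{2KS/N}$, which improves the dependence on $R$ from $e^R$ to $e^{R/2}$.

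\textbf{Technical Novelty.} The original proof of this theorem uses two propositions, seven lemmas and the minimax theorem. Ours uses Proposition \ref{prop:reduce}, Lemma \ref{lem:lik} and one derivative. The saving comes mainly from removing both noises at the outset, and the individual tools have precedents. It is known that an $\ell_1$-penalized per-sample shift alters a loss only beyond a threshold \citep{she}. Our observation is that here the threshold is never crossed. Taking moments of the square root of a likelihood ratio is classical \citep{zhang}, and is also the starting point of \citet{liu} and \citet{chen}. Related ways of paying for corruption sample by sample appear in \citet{ye} for maximum likelihood and in \citet{khosravi} for sequential tests. Finally, our derivative step is a direct form of the saddle-point property in Lemma 1 of \citet{cen}, applied only along the segment that leads to $r^*$.

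\section{The Online DPO-COV Algorithm}
The online algorithm starts from an arbitrary policy $\pi_1$. In round $t=1,\ldots,T$ it draws a fresh prompt $x_t\sim\rho$, independent responses $a_t\sim\pi_t(\cdot|x_t)$ and $a_t'\sim\piref(\cdot|x_t)$, and a label from Eq.~\eqref{eq:label}. It then sets
\begin{equation}\label{eq:on}
\textbf{(Online DPO-COV):}\qquad
\pi_{t+1}\in\mathop{\arg\min}_{\pi\in\Pi_\cR}\Big\{\mathcal{L}_{t,\lambda}(\pi)+\frac{\beta\eta}{t}\sum_{i=1}^t\log\pi(a_i'|x_i)\Big\}.
\end{equation}
The output is chosen uniformly from $\pi_2,\ldots,\pi_{T+1}$. Its error, averaged over this choice, is controlled by the coverability coefficient
\[
\Gon=\inf_{\nu\in\Pi_\cR}\ \sup_{x,\,a,\,\pi\in\Pi_\cR}\frac{\pi(a|x)}{\nu(a|x)}\ge1.
\]

\begin{thm}\label{thm:on}
Let Assumption \ref{as:R} hold, let $T\ge2$ and $\delta\in(0,1)$, and set
\[
\Lambda=\|\xi^*\|_1+\log\frac{4T|\cN_{1/T}|}{\delta},\qquad\lambda\in[\sigma(R),1],\qquad\eta=\frac1{3+e^R}\sqrt{\frac{\Lambda}{T\Gon}}.
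\]
Then, with probability at least $1-\delta$,
\[
\frac1T\sum_{t=1}^T{\rm Gap}(\pi_{t+1})\le18(3+e^R)(\log T)\sqrt{\frac{\Gon\Lambda}{T}}.
\]
\end{thm}

\textbf{Remark:} This is Theorem 2 of \citet{chen} with $18$ in place of $37$. Their proof uses $\log T\ge1$. For $T=1$ the stated bound is zero and can fail (Appendix \ref{app:corner}).

\textbf{Technical Novelty.} We keep the error decomposition of \citet{xpo}, which \citet{chen} also use, but need no second likelihood analysis. Lemma \ref{lem:pot} is a form of the coverability potential bound of \citet{coverage}. The version with the current policy in the denominator appears in Lemma E.3 of \citet{amortila}. Both works split off a burn-in phase at a stopping time, and we replace this split by one pointwise inequality.

\section{Conclusion}
Both generalization theorems for DPO-COV follow from one likelihood inequality, in which corruption acts as a change of measure. The proof also shows that, for $\lambda\in[\sigma(R),1]$, the robustness in these theorems is already a property of the ordinary logistic loss, since the noise estimate is inactive.

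\textbf{Limitations:} For $\lambda<\sigma(R)$ the noise estimate can be nonzero and may be useful. Neither the original theorems nor ours cover that range. As in the original, the choice of $\eta$ depends on $\|\xi^*\|_1$, and the offline theorem concerns the objective with the exact expectation over $\pibase$.

\begin{thebibliography}{99}
\bibitem[Amortila et al.(2024)]{amortila} P. Amortila, D. J. Foster, N. Jiang, A. Sekhari and T. Xie. Harnessing density ratios for online reinforcement learning. arXiv:2401.09681, 2024.
\bibitem[Bukharin et al.(2024)]{bukharin} A. Bukharin et al. Robust reinforcement learning from corrupted human feedback. \emph{NeurIPS}, 2024.
\bibitem[Cen et al.(2024)]{cen} S. Cen, J. Mei, K. Goshvadi, H. Dai, T. Yang, S. Yang, D. Schuurmans, Y. Chi and B. Dai. Value-incentivized preference optimization: A unified approach to online and offline RLHF. arXiv:2405.19320, 2024.
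\bibitem[Chen et al.(2025)]{chen} Z. Chen, J. Li, P. Yu and H. Huang. Provably mitigating corruption, overoptimization, and verbosity simultaneously in offline and online RLHF/DPO alignment. arXiv:2510.05526, 2025.
\bibitem[Fan(1953)]{fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA}, 39:42--47, 1953.
\bibitem[Hoeffding(1963)]{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem[Khosravi and Huo(2026)]{khosravi} H. Khosravi and X. Huo. Certified corruption budgets: Anytime-valid leaderboard claims under adaptive rigging. arXiv:2610.10597, 2026.
\bibitem[Liu et al.(2024)]{liu} Z. Liu, M. Lu, S. Zhang, B. Liu, H. Guo, Y. Yang, J. Blanchet and Z. Wang. Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an adversarial regularizer. arXiv:2405.16436, 2024.
\bibitem[Park et al.(2024)]{park} R. Park, R. Rafailov, S. Ermon and C. Finn. Disentangling length from quality in direct preference optimization. \emph{Findings of ACL}, 2024.
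\bibitem[Rafailov et al.(2023)]{rafailov} R. Rafailov, A. Sharma, E. Mitchell, S. Ermon, C. D. Manning and C. Finn. Direct preference optimization: Your language model is secretly a reward model. \emph{NeurIPS}, 2023.
\bibitem[She and Owen(2011)]{she} Y. She and A. B. Owen. Outlier detection using nonconvex penalized regression. \emph{J. Amer. Statist. Assoc.}, 106:626--639, 2011.
\bibitem[Xie et al.(2022)]{coverage} T. Xie, D. J. Foster, Y. Bai, N. Jiang and S. M. Kakade. The role of coverage in online reinforcement learning. arXiv:2210.04157, 2022.
\bibitem[Xie et al.(2024)]{xpo} T. Xie, D. J. Foster, A. Krishnamurthy, C. Rosset, A. Awadallah and A. Rakhlin. Exploratory preference optimization: Harnessing implicit $Q^*$-approximation for sample-efficient RLHF. arXiv:2405.21046, 2024.
\bibitem[Ye et al.(2024)]{ye} C. Ye, J. He, Q. Gu and T. Zhang. Towards robust model-based reinforcement learning against adversarial corruption. arXiv:2402.08991, 2024.
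\bibitem[Zhang(2006)]{zhang} T. Zhang. From $\epsilon$-entropy to KL-entropy: Analysis of minimum information complexity density estimation. \emph{Ann. Statist.}, 34:2180--2210, 2006.
\end{thebibliography}

\appendix
\section{Supporting Lemmas}
\begin{lemma}\label{lem:lik}
Let Assumption \ref{as:R} and Eq.~\eqref{eq:label} hold, and let $\mu_i$ be the law of $z_i$ given the earlier samples. Fix $n\ge1$, $0<\epsilon\le1/n$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $r\in\cR$ satisfy
\[
F_n(r):=\ell_n(r)+\frac1{4K}\sum_{i=1}^n\E_{\mu_i}f_r^2\ \le\ 2\|\xi^*\|_1+2\log\frac{|\cN_\epsilon|}{\delta}+3.
\]
\end{lemma}
\begin{proof}
For $u,v\in[-R,R]$ and $\xi\in\mathbb{R}$,
\begin{align*}
\sum_{y=\pm1}\sigma\big(y(u+\xi)\big)\sqrt{\frac{\sigma(yv)}{\sigma(yu)}}
&\overset{(a)}{\le}e^{|\xi|}\sum_{y=\pm1}\sqrt{\sigma(yu)\sigma(yv)}\\
&\overset{(b)}{=}e^{|\xi|}\sqrt{1-\frac{\sinh^2\frac{u-v}4}{\cosh\frac u2\cosh\frac v2}}
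\ \overset{(c)}{\le}\ e^{|\xi|}\Big[1-\frac{(u-v)^2}{8K}\Big].
\end{align*}
Here (a) holds because $\log\sigma$ is $1$-Lipschitz. Step (b) uses $\sigma(yu)=e^{yu/2}/(2\cosh\frac u2)$ and the identity $\cosh^2\frac{u+v}4=\cosh\frac u2\cosh\frac v2-\sinh^2\frac{u-v}4$. Step (c) uses $\sinh^2w\ge w^2$, $4\cosh^2\frac R2\le K$ and $\sqrt{1-w}\le1-w/2$.

Fix $r\in\cN_\epsilon$, and take $u=\Delta r^*(z_i)$, $v=\Delta r(z_i)$, $\xi=\xi_i^*$. Averaging over $z_i\sim\mu_i$ and using $1-w\le e^{-w}$ gives
\[
\E\big[e^{[F_i(r)-F_{i-1}(r)]/2}\,\big|\,\text{samples }1,\ldots,i-1\big]\le e^{|\xi_i^*|},
\]
where $F_0=0$. Hence $\E e^{F_n(r)/2}\le e^{\|\xi^*\|_1}$. By Markov's inequality and a union bound, with probability at least $1-\delta$ we have $F_n(r)\le2\|\xi^*\|_1+2\log(|\cN_\epsilon|/\delta)$ for all $r\in\cN_\epsilon$.

Replacing $r\in\cR$ by a nearest member of $\cN_\epsilon$ changes $\Delta r$ by at most $2\epsilon$. It therefore changes each term of $\ell_n$ by at most $2\epsilon$, and $f_r^2/(4K)$ by at most $4R\cdot2\epsilon/(4K)\le\epsilon$. So $F_n$ changes by at most $3n\epsilon\le3$.
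\end{proof}

The second lemma is needed only for the online theorem.

\begin{lemma}\label{lem:pot}
Let $\pi_2,\ldots,\pi_{T+1}\in\Pi_\cR$ and $P_t=\sum_{i=2}^{t+1}\pi_i$. Then $I_t:=\E_{x\sim\rho}\sum_a\frac{\pi_{t+1}(a|x)^2}{P_t(a|x)}$ satisfies
\[
\sum_{t=1}^TI_t\le2\Gon\log(T+1).
\]
\end{lemma}
\begin{proof}
Let $m(a|x)=\sup_{\pi\in\Pi_\cR}\pi(a|x)$. If $m\le C\nu$ for a policy $\nu$, then $\sum_am(a|x)\le C$. Hence $\sum_am(a|x)\le\Gon$. At each $(x,a)$, with $P_0=0$,
\[
\frac{\pi_{t+1}^2}{P_t}\overset{(a)}{\le}\frac{2m\,\pi_{t+1}}{m+P_t}\overset{(b)}{\le}2m\log\frac{m+P_t}{m+P_{t-1}},
\]
where (a) uses $\pi_{t+1}\le\min(m,P_t)$ and (b) uses $1-1/w\le\log w$. Since $P_T\le Tm$, the sum over $t$ telescopes to at most $2m\log(T+1)$. Now sum over $a$ and average over $x$.
\end{proof}

\section{Proof of Proposition \ref{prop:reduce}}
By Eq.~\eqref{eq:pir}, $r^{\pi_r}=r-\beta\log Z_r$, so $\Delta r^{\pi_r}=\Delta r$. If $\sigma(R)\le\lambda<1$, then
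\[
\log(1/\lambda-1)\le-R\le y_i\Delta r(z_i),
\]
so $\xi_i^{\pi_r}=0$ by Eq.~\eqref{eq:xi}. For $\lambda=1$ this holds by definition. Thus $\mathcal{L}_{n,\lambda}(\pi_r)=-\frac1n\sum_i\log\sigma(y_i\Delta r(z_i))$, which gives the first identity.

Eq.~\eqref{eq:pir} also gives $J_{\beta,\omega}(\pi)=\beta\E_{x\sim\rho}\log Z_{r^*}(x)-\beta\E_\pi\log(\pi/\pi^*)$. The last expectation is an average of KL divergences, so it is nonnegative, and it vanishes at $\pi=\pi^*$. This gives the second identity. \qed

\section{Proof of Theorem \ref{thm:off}}
Write $\widetilde\pi=\pi_r$ with $r\in\cR$. By Proposition \ref{prop:reduce} and \eqref{eq:off}, $r$ maximizes
\[
\Psi(r')=\E_{\pibase}g_{r'}+\frac{\ell_N(r')}{N\eta}
\]
over $r'\in\cR$. By convexity, $r_s=r+s(r^*-r)$ lies in $\cR$ for $s\in[0,1]$. At $s=0$, the derivative of $\beta\log Z_{r_s}(x)$ is $\E_{a\sim\pi_r(\cdot|x)}[r^*(x,a)-r(x,a)]$. By concavity, the derivative of $\ell_N(r_s)$ there is at least $\ell_N(r^*)-\ell_N(r)=-\ell_N(r)$. Rewards are bounded, so we may differentiate under expectations, and Eq.~\eqref{eq:g} gives
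\[
0\ge\frac{d}{ds}\Psi(r_s)\Big|_{s=0}\ge\E_{\pi_r}(r-r^*)-\E_{\pibase}(r-r^*)-\frac{\ell_N(r)}{N\eta}=\E_{\pi_r}g_r-\Psi(r).
\]
The equality holds because $g_r$ and $r-r^*$ differ by a function of $x$ alone. By Proposition \ref{prop:reduce}, we have shown that ${\rm Gap}(\widetilde\pi)\le\Psi(r)$.

Apply Lemma \ref{lem:lik} with $n=N$, $\epsilon=1/N$ and $\mu_i=\mu$. Its right-hand side is at most $2S$, because $\log(|\cN_{1/N}|/\delta)\ge\log\frac32>\frac38$. So, with probability at least $1-\delta$,
\begin{align}
{\rm Gap}(\widetilde\pi)\le\Psi(r)
&\overset{(a)}{\le}\E_{\pibase}g_r-\E_{\pi^*}g_r+\frac{\ell_N(r)}{N\eta}\nonumber\\
&\overset{(b)}{\le}\GD E_r-\frac{E_r^2}{4K\eta}+\frac{2S}{N\eta}
\ \overset{(c)}{\le}\ K\eta\GD^2+\frac{2S}{N\eta}.\label{eq:alleta}
\end{align}
Here (a) uses $-\E_{\pi^*}g_r=\beta\E_{\pi^*}\log(\pi^*/\pi_r)\ge0$, (b) uses Assumption \ref{as:cov} and Lemma \ref{lem:lik}, and (c) maximizes the quadratic in $E_r$. For $\eta=\frac2K\sqrt{S/N}$ the last expression equals $(2\GD^2+K)\sqrt{S/N}$. Since $K\ge2$, this proves \eqref{eq:offrate}. \qed

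\section{Proof of Theorem \ref{thm:on}}
Here $\mu_i(x,a,a')=\rho(x)\pi_i(a|x)\piref(a'|x)$ for $1\le i\le T+1$. We first show that, with probability at least $1-\delta$, all $t\le T$ and $r\in\cR$ satisfy
\begin{align}
\ell_t(r)+\frac1{4K}\sum_{i=2}^{t+1}\E_{\mu_i}f_r^2&\le4\Lambda,\label{eq:ev1}\\
\E_{\piref}g_r-\frac1t\sum_{i=1}^tg_r(x_i,a_i')&\le R\sqrt{\frac{8\Lambda}t}+\frac4T\le5\sqrt{\frac{K\Lambda}t}.\label{eq:ev2}
\end{align}

For \eqref{eq:ev1}, apply Lemma \ref{lem:lik} for each $n=t$, with $\epsilon=1/T$ and failure probability $\delta/(2T)$. Drop the nonnegative term $i=1$ and add the term $i=t+1$, which is at most $R^2/K\le1$. The resulting bound is $2\Lambda+4$, and this is at most $4\Lambda$ since $\Lambda\ge\log8>2$.

For \eqref{eq:ev2}, recall the inequality of \citet{hoeffding}: the average of $t$ i.i.d.\ variables with values in an interval of length $L$ falls below its mean by more than $L\sqrt{\Lambda/(2t)}$ with probability at most $e^{-\Lambda}$. Comparing the sums $Z_r$ and $Z_{r'}$ term by term gives $\beta|\log(Z_r/Z_{r'})|\le\|r-r'\|_\infty$. Hence $\|g_r-g_{r'}\|_\infty\le2\|r-r'\|_\infty$, and in particular $|g_r|\le2R$. The pairs $(x_i,a_i')$ are i.i.d., so we may apply Hoeffding's inequality with $L=4R$ for every $t\le T$ and $r\in\cN_{1/T}$. The total failure probability is at most $T|\cN_{1/T}|e^{-\Lambda}\le\delta/4$, and passing from the cover to $\cR$ costs $4/T$. The last inequality in \eqref{eq:ev2} uses $R^2\le K$ and $K\Lambda\ge4$.

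Now assume \eqref{eq:ev1} and \eqref{eq:ev2}. Fix $t$ and write $\pi_{t+1}=\pi_r$ with $r\in\cR$. Comparing $\pi_{t+1}$ with $\pi^*$ in \eqref{eq:on} and using Proposition \ref{prop:reduce} gives $\eta\sum_{i=1}^tg_r(x_i,a_i')\le\ell_t(r)$. Therefore
\begin{align*}
{\rm Gap}(\pi_{t+1})&\overset{(a)}{=}\E_{\mu_{t+1}}f_r+\E_{\piref}g_r\\
&\overset{(b)}{\le}\E_{\mu_{t+1}}f_r-\frac1{4K\eta t}\sum_{i=2}^{t+1}\E_{\mu_i}f_r^2+\frac{4\Lambda}{\eta t}+5\sqrt{\frac{K\Lambda}t}\\
&\overset{(c)}{\le}K\eta tI_t+\frac{4\Lambda}{\eta t}+5\sqrt{\frac{K\Lambda}t}.
\end{align*}
Here (a) uses Proposition \ref{prop:reduce} and $f_r=\Delta g_r$, and (b) uses \eqref{eq:ev2}, the comparison just made, and \eqref{eq:ev1}. For (c), with $P_t$ and $I_t$ as in Lemma \ref{lem:pot}, sum the inequality
\[
\pi_{t+1}(a|x)f_r(x,a,a')-\frac{P_t(a|x)f_r(x,a,a')^2}{4K\eta t}\le K\eta t\,\frac{\pi_{t+1}(a|x)^2}{P_t(a|x)}
\]
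over $a$, and average over $x\sim\rho$ and $a'\sim\piref(\cdot|x)$.

Finally, put $Q=K\sqrt{\Gon\Lambda/T}$ and average over $t$:
\begin{align*}
\frac1T\sum_{t=1}^T{\rm Gap}(\pi_{t+1})
&\overset{(a)}{\le}2K\eta\Gon\log(T+1)+\frac{4\Lambda(1+\log T)}{\eta T}+10\sqrt{\frac{K\Lambda}T}\\
&\overset{(b)}{\le}Q\log T+4Q(1+\log T)+5Q\ \overset{(c)}{\le}\ 18Q\log T.
\end{align*}
Here (a) uses $t\le T$, Lemma \ref{lem:pot}, $\sum_t1/t\le1+\log T$ and $\sum_t1/\sqrt t\le2\sqrt T$. Step (b) substitutes $\eta$ and uses $K\ge4$, $\Gon\ge1$ and $\log(T+1)\le2\log T$. Step (c) uses $9\le13\log2$. \qed

\section{The Two Excluded Cases}\label{app:corner}
This section is not used in the proofs. It shows that the conditions on $|\cN_{1/N}|/\delta$ and on $T$ cannot simply be dropped.

Take one prompt and the responses $\{0,1\}$. Let $\beta=R=1$, $\omega=0$, $\xi^*=0$, $r^*=0$ and $\cR=[0,1]^2$. Let $\piref$, $\pi_b$ and $\pi_1$ be uniform, with responses drawn independently. Then $\pi_r(1)=\sigma(\theta)$, where $\theta=r(1)-r(0)\in[-1,1]$. The two policies with $\theta=\pm1$ have the same error $c>0$.

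\textbf{Offline.} Let $N=1$, $\cN_1=\{r^*\}$ and $\pibase(1)=1$. Assumption \ref{as:cov} reads $\theta/2\le\GD|\theta|/\sqrt2$, so it holds with $\GD=1$. The objective \eqref{eq:off} is $-\log\sigma(k\theta)-\eta\log\sigma(\theta)$, where $k\in\{-1,0,1\}$ is determined by the sample. For $0<\eta<1/e$, it is strictly decreasing on $[-1,1]$ if $k\ge0$, and strictly increasing if $k=-1$. So the error equals $c$ for every sample. As $\delta\to1$, both $\eta$ and the bounds in \eqref{eq:offrate} tend to zero, so these bounds eventually fail with probability one.

\textbf{Online.} Let $T=1$. With probability $1/2$ the two responses coincide. The objective \eqref{eq:on} is then a constant plus $\eta\log\pi(a_1')$, which is minimized at $\theta=1$ or $\theta=-1$. The error is then $c$, so a bound of zero fails for every $\delta<1/2$.

\end{document}
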